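# Hidden Units Suffice for Polynomial-Time Learning of Penalty Logic from Preferred Models, and Are Necessary Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks whether a symmetric network can learn nonmonotonic knowledge in polynomial time. A training example is a piece of strict evidence together with one model that an unknown knowledge base prefers given that evidence. Examples are free of noise and come from an arbitrary distribution.

We show that all of penalty logic, with unknown formulas and unknown integer penalties, can be learned from such examples. A randomized polynomial-time learner outputs one pairwise network with hidden units. Under most new evidence, the global minima of this network are preferred models of the knowledge base. The same holds for every language of rankings computable in polynomial time. The learner performs no inference. It leaves the search to the hidden units, and we do not claim that the global minima can be found quickly.

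We then show that this cannot be avoided. Unless NP ⊆ P/poly, no polynomial-time learner whose hypothesis compares two models in polynomial time achieves even inverse-polynomial accuracy on every distribution. This holds already for pairwise targets with bounded weights and no hidden units.

## 1. Introduction

A symmetric network reasons by minimizing its energy subject to the evidence. [Pinkas 91] identified this process with a nonmonotonic logic, penalty logic, and set the goal of networks that both represent and learn such knowledge. Energy minimization is NP-hard, and that price is accepted at query time. Learning, on the other hand, is supposed to be fast.

For strict knowledge this division of labor works. The learning rule of [Pinkas 91], a connectionist form of the algorithm of [Valiant 84], acquires a $k$-CNF formula in one pass over its models. It never minimizes anything, although the network it builds may be hard to minimize. For nonmonotonic knowledge, an extension is announced in that report but is not given.

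The nonmonotonic case has a difficulty of its own. A preferred model is preferred because it beats its rivals, and an example does not show the rivals. The methods known to us either search for them during training or restrict the distribution of the examples. They do not tell us whether a learner with a richer hypothesis could do without both.

This article shows that the answer depends on hidden units. For noise-free examples with strict evidence, we prove the following.

1. Full penalty logic can be learned in polynomial time by pairwise networks with hidden units, under every distribution. With high probability, the global minima under new evidence are preferred models of the target (Theorem 1).
2. If a list of $m$ candidate assumptions is known, $2m/\varepsilon$ examples suffice for error $\varepsilon$. The network then also keeps the teacher's model among its minima when the evidence is ambiguous (Theorem 2).
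3. Unless NP ⊆ P/poly, pairwise targets cannot be learned in polynomial time under every distribution, even weakly, by any hypothesis that compares two models in polynomial time (Theorem 3).

The third result puts no limit on the time spent finding the preferred models of the hypothesis. It excludes penalty logic formulas of any polynomial length, high-order networks without hidden units, energies computed by feedforward networks, and logics with explicit priorities. Thus hidden units are needed to *learn* even knowledge that is *represented* without them.

Section 2 defines the learning problem. Section 3 shows how a search is handed to hidden units. Section 4 turns a committee of disagreeing knowledge bases into one energy function, which is the main construction. Section 5 gives the learning algorithms and section 6 the impossibility result. Section 7 discusses related work, and section 8 concludes.

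## 2. Learning from preferred models

Let $\mathcal W=\{0,1\}^n$ be the set of models. When convenient, a model is read as an integer below $2^n$.

**Definition 2.1** A *ranking function* is a map $k:\mathcal W\to\mathbb R$. *Strict evidence* is a satisfiable formula $e$, which we identify with its set of models. The set of models that minimize $k$ over $e$ is denoted by $\Gamma_k(e)$. These are the *preferred models* given $e$, and the conclusions drawn from $e$ are the formulas true in all of them.

A penalty logic formula $\{\langle\rho_j,\varphi_j\rangle\}$ ranks a model by the sum of the penalties $\rho_j$ of the assumptions $\varphi_j$ that it violates.

A *network* is a quadratic polynomial $E(x,t)$ in visible bits $x$ and hidden bits $t$, with integer coefficients written in binary. Its quadratic terms are the connections and its linear terms are the thresholds. Its ranking function is
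$$Erank_E(x)=\min_t E(x,t).$$
Evidence that is a conjunction of literals is imposed by clamping units. Other strict evidence is merged into the network with a large penalty, as in [Pinkas 91].

**Definition 2.2** An *explicit calculus* assigns to every bit string $\psi$, called a sentence, an integer-valued ranking function $k_\psi$, so that $k_\psi(x)$ is computable from $\psi$ and $x$ in polynomial time.

Penalty logic with integer penalties is explicit, with ill-formed strings denoting the zero function. So is the calculus of all circuits with integer output.

**Definition 2.3** A *presentation* of a target $k$ is a pair $(e,x)$ with $x\in\Gamma_k(e)$. A hypothesis $h$ *agrees* with $k$ on $(e,x)$ if $\Gamma_h(e)\subseteq\Gamma_k(e)$. It *agrees cautiously* if in addition $x\in\Gamma_h(e)$.

A hypothesis that agrees draws every conclusion of the target and contradicts none of them. It may be bolder on questions that the target leaves ambiguous. If $e$ has just one preferred model, agreement means that the two sets of conclusions coincide.

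A learner receives independent presentations from an unknown distribution. Its *error* is the probability that its hypothesis fails to agree with the target on a fresh presentation. This probability is also taken over the training set and the learner's coins. Markov's inequality converts such a bound into the usual "probably approximately correct" form.

**Example 2.1** In the Nixon diamond, $N\to Q$ and $N\to R$ have penalty 1000, while $Q\to P$ and $R\to\neg P$ have penalty 10. The evidence $N$ together with the model $NQR\bar P$ is a presentation. A learner that deletes violated clauses would discard $Q\to P$ on seeing it. Yet that default is needed when the evidence is just $Q$.

## 3. Handing a search to the hidden units

The two lemmas of this section are standard in substance. The first uses the gate penalty of [Rosenberg 75], and the second uses the argument of [Krentel 88].

For a NAND gate with inputs $a,a'$ and output $g$, let
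$$P_g=aa'+2ag+2a'g-2a-2a'-3g+3 .$$
This is $0$ if $g$ has the correct value, and at least $1$ otherwise.

**Lemma 1** *From a circuit that computes a nonnegative integer $G(x,u)$, one can construct in polynomial time a network with $Erank(x)=\min_u G(x,u)$.*

*Proof:* Use NAND gates, and let the output bits be $o_0,\dots,o_{b-1}$. Make $u$ and the gates hidden units, and put $E=2^b\sum_gP_g+\sum_j2^jo_j$. The energy is $G(x,u)<2^b$ when all gates are correct, and at least $2^b$ otherwise. □

**Lemma 2** *Let $A$ be a deterministic polynomial-time algorithm with a SAT oracle, and let $G(v,x,u)$ be a polynomial-time function with nonnegative integer values. Given $z$, and given the lengths of $x$ and $u$ in unary, one can construct in polynomial time and without the oracle a network with*
$$Erank(x)=c+\min_u G(A(z),x,u),$$
*where $c$ does not depend on $x$. The connections depend on $z$ only through its length.*

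*Proof:* We may assume that $A$ makes exactly $q$ queries and keeps its time bound whatever the answers are. A transcript $\tau$ lists answers $a_1,\dots,a_q\in\{0,1\}$, with an assignment for each answer $1$. It is *valid* if, in the run with these answers, each assignment satisfies the corresponding query. Let $v_\tau$ be the output of that run.

The true answers form the lexicographically largest answer sequence of a valid transcript. Indeed, at the first place where a valid transcript departs from the truth, the query is the true one, and a false "yes" cannot be certified.

Choose a polynomially bounded $b$ such that always $G(v_\tau,x,u)<2^b$. For valid $\tau$ put
$$G'(x,\tau,u)=2^b\sum_{j=1}^q2^{q-j}(1-a_j)+G(v_\tau,x,u),$$
and for invalid $\tau$ put $G'=2^{b+q}$. For every $x$, the minimum is attained only with the true answers, and then $v_\tau=A(z)$.

Apply Lemma 1 to a circuit for $G'$ that has $z$ among its inputs, and then substitute the value of $z$. The substitution affects only linear and constant terms. □

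It matters that $A$ does not see $x$. The oracle answers contribute to the energy, so answers that varied with $x$ would disturb the ranking. Whatever depends on $x$ has to be written as a single minimum over $u$.

## 4. From a committee to one ranking

The hidden units cannot simply guess and verify a sentence that fits the training set, because checking even one presentation is coNP-complete. We shall let them find a committee of sentences instead. This section merges such a committee into one ranking.

### 4.1. Dissent

**Definition 4.1** The *dissent* of a committee $k_1,\dots,k_T$ of ranking functions is
$$d(x,y)=\frac1T\,\bigl|\{t:k_t(y)<k_t(x)\}\bigr| .$$

Thus $d(x,y)$ is small when nearly all members consider $x$ at least as good as $y$. Dissent is not symmetric, but it satisfies
$$d(x,x)=0,\qquad d(x,z)\le d(x,y)+d(y,z).$$
The inequality holds because $k(z)<k(x)$ implies $k(y)<k(x)$ or $k(z)<k(y)$.

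**Example 4.1** Let each of $T$ members put $x$ second, behind a favorite that no other member shares. Then $d(x,y)\le1/T$ for all $y$, although no member prefers $x$. Following one member therefore fails. Adding the ranking functions may fail too, since one member can use very large numbers. A majority vote on pairs works here, but in general it has cycles.

We want a ranking with the following property. If $x$ meets almost no dissent against any model of the evidence, then the model selected is almost unanimously as good as $x$. One ranking must serve for all evidence, since a network is not told which of its units are clamped.

### 4.2. Random tickets

Let $f$ be a uniformly random affine map of the field with $2^n$ elements. Its values are uniform and pairwise independent. Read them as integers below $2^n$, and give the model $p$ the *ticket* $2^nf(p)+p$. Tickets are distinct and smaller than $4^n$.

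**Lemma 3** *If $B\subseteq S\subseteq\mathcal W$ and $S\ne\emptyset$, the least ticket in $S$ belongs to an element of $B$ with probability at most $3\sqrt{|B|/|S|}$.*

*Proof:* Assume $B\neq\emptyset$. Let $t=\lceil2^n/\sqrt{|B||S|}\,\rceil$ and $\theta=t/2^n$. If the event occurs, then either some $p\in B$ has $f(p)<t$, or no $p\in S$ does.

The first case has probability at most
$$|B|\theta\le\sqrt{|B|/|S|}+|B|/2^n\le2\sqrt{|B|/|S|}.$$
By Chebyshev's inequality, the second has probability at most $1/(|S|\theta)\le\sqrt{|B|/|S|}$. □

### 4.3. The chain ranking

Fix $\gamma\le1/2$ with $1/\gamma$ a positive integer, and put
$$L=144\bigl(n+\lceil\log_2(2/\gamma)\rceil\bigr),\qquad J=\frac{36nL^2}{\gamma^2},\qquad\delta=\frac{\gamma}{2LJ}. \tag{1}$$

A *seed* consists of a ticket function $\kappa_j$ and a uniform number $a_j\in\{0,\dots,J-1\}$ for each level $j=1,\dots,L$, all chosen independently. The radius of level $j$ is $r_j=((L-j)J+a_j)\delta$, so that
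$$\gamma/2>r_1>\dots>r_L\ge0 .$$
Write
$$q\to_jp\quad\text{if}\quad d(q,p)\le r_j<d(p,q).$$
This relation never holds in both directions, and never holds for $q=p$.

**Definition 4.2** A *chain* for a model $y$ is a sequence of models $p_1,\dots,p_l$, with $0\le l\le L$, such that

- $d(y,p_j)\le r_j$ for every $j$;
- $p_j\to_ip_i$ whenever $i<j$.

Its *label* is the $L$-digit number in base $4^n+1$ whose digits, most significant first, are
$$\kappa_1(p_1),\dots,\kappa_l(p_l),4^n,\dots,4^n .$$
The *chain rank* $R(y)$ is the least label of a chain for $y$.

For a committee from an explicit calculus, a chain can be checked and its label computed in polynomial time. Give the label of the empty chain to strings that do not encode a chain for $y$. Then $R$ is a single minimum of the kind that Lemma 2 allows.

**Lemma 4** *Fix a committee and a model $x$. With probability at least $1-\gamma$ over the seed, the following holds for all models $y$ simultaneously:*
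$$d(x,y)\le\delta\ \text{ and }\ R(y)\le R(x)\quad\Longrightarrow\quad d(y,x)\le\gamma .$$

*Proof:* The chain of least label is built greedily. At each level it takes the admissible model of least ticket, and it stops early only when there is none. Let $p_1,p_2,\dots$ be this chain for $x$. When $p_1,\dots,p_{j-1}$ exist, put
$$C_j=\{q: q\to_ip_i\text{ for all }i<j\},\qquad B_j(r)=\{q\in C_j:d(x,q)\le r\}.$$

Say that level $j\le L+1$ is *reached* if $C_j$ is defined and contains $x$. This event and the set $C_j$ depend only on the earlier levels of the seed. Level 1 is always reached. If a level $j\le L$ is reached, then $S_j=B_j(r_j)$ contains $x$, and $p_j$ is the element of $S_j$ with the least ticket.

*Step 1: enlarging a radius by $\delta$ rarely changes the choice.* Call a reached level $j\le L$ *unsafe* if the least ticket in $B_j(r_j+\delta)$ belongs to an element outside $S_j$.

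Condition on the earlier levels, and let $N_a$ be the size of $B_j\bigl(((L-j)J+a)\delta\bigr)$. Since $1\le N_0\le\dots\le N_J\le2^n$,
$$\sum_{a=0}^{J-1}\Bigl(1-\frac{N_a}{N_{a+1}}\Bigr)\le\sum_{a=0}^{J-1}\ln\frac{N_{a+1}}{N_a}\le n .$$
By Lemma 3 and the concavity of the square root, the level is unsafe with probability at most $3\sqrt{n/J}$. Hence some level is unsafe with probability at most $3L\sqrt{n/J}=\gamma/2$.

*Step 2: level $L+1$ is rarely reached.* Suppose that level $j\le L$ is reached. Condition on the earlier levels and on $a_j$, which fixes $S_j$ and $\to_j$. Call $p\in S_j$ *heavy* if $q\to_jp$ fails for at most $|S_j|/72$ elements $q\in S_j$.

Let $H$ be the set of heavy elements. The relation fails for at least half of the ordered pairs in $H\times H$. So $|H|^2/2\le|H||S_j|/72$, and $|H|\le|S_j|/36$. By Lemma 3, $p_j$ is heavy with probability at most $1/2$. Therefore
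$$\mathbb E\,|S_j\cap C_{j+1}|\le(1-1/144)\,|S_j| .$$

Let $Y_0=2^n$. For $j\ge1$, let $Y_j=|S_j\cap C_{j+1}|$ if level $j+1$ is reached, and $Y_j=0$ otherwise. The radii decrease, so $|S_j|\le Y_{j-1}$ whenever level $j$ is reached. Thus $\mathbb EY_j\le(1-1/144)\,\mathbb EY_{j-1}$.

If level $L+1$ is reached, then $x\in S_L\cap C_{L+1}$ and $Y_L\ge1$. This has probability at most $2^ne^{-L/144}\le\gamma/2$.

*Step 3: the implication.* Assume that no level is unsafe and that the last level reached is $j^*\le L$. We have $d(x,p_{j^*})\le r_{j^*}$, while $x\to_{j^*}p_{j^*}$ fails. Hence $d(p_{j^*},x)\le r_{j^*}$.

Let $d(x,y)\le\delta$ and $R(y)\le R(x)$. We claim that the least chain for $y$ begins with $p_1,\dots,p_{j^*}$. Suppose that it begins with $p_1,\dots,p_{j-1}$, where $j\le j^*$. Because $R(y)\le R(x)$, it has a $j$-th element $p'$, and $\kappa_j(p')\le\kappa_j(p_j)$. Now $p'\in C_j$ and
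$$d(x,p')\le d(x,y)+d(y,p')\le\delta+r_j .$$
So $p'\in B_j(r_j+\delta)$. Since level $j$ is not unsafe, $p_j$ has the least ticket in this set, and $p'=p_j$.

This proves the claim, and it follows that
$$d(y,x)\le d(y,p_{j^*})+d(p_{j^*},x)\le2r_{j^*}\le\gamma .\qquad□$$

## 5. Learning with hidden units

### 5.1. Unknown formulas and unknown penalties

**Theorem 1** *For every explicit calculus, and in particular for penalty logic with integer penalties, there is a randomized learner with the following properties. Given $n$, $s$ and $0<\varepsilon<1$, it takes*
$$K=O\bigl(s\,n\,(n+\log(1/\varepsilon))^3/\varepsilon^4\bigr)$$
*presentations, runs in time polynomial in $n$, $s$ and $1/\varepsilon$, and outputs a pairwise network with hidden units. Its error is at most $\varepsilon$ for every target sentence of at most $s$ bits and every distribution of presentations whose evidence has at most $s$ bits.*

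*The connections of the network depend only on $n$, $s$ and $\varepsilon$. The training set and the coins set only the thresholds.*

*Proof:* We first describe a procedure that uses a SAT oracle. The learner will compile this procedure and will never run it.

Let $\gamma=1/\lceil12/\varepsilon\rceil$, take $\delta$ from (1), and put
$$K=\frac{s+1}{\gamma\delta},\qquad T=\bigl\lceil2\delta^{-2}\ln(4^{n+1}/\gamma)\bigr\rceil .$$

**The committee procedure.** Give weight $1$ to every sentence of at most $s$ bits. In round $i=1,\dots,K$, do the following.

1. Draw $T$ sentences independently, with probabilities proportional to their weights, and draw a fresh seed. Let $d_i$ and $R_i$ be the resulting dissent and chain rank. The hypothesis of the round is $h_i(y)=2^nR_i(y)+y$, which has no ties.
2. Read the presentation $(e_i,x_i)$.
3. *Refutation.* If some $y\in e_i$ has $d_i(x_i,y)>\delta$, take the first such $y$. Set to zero the weight of every $\psi$ with $k_\psi(y)<k_\psi(x_i)$.
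4. *Promotion.* Otherwise, let $y_i$ minimize $h_i$ over $e_i$. Multiply by $1+\delta$ the weight of every $\psi$ with $k_\psi(x_i)<k_\psi(y_i)$.

Promotion is needed because the procedure cannot recognize its mistakes: a model $y_i\ne x_i$ may also be preferred. It therefore rewards every sentence according to which $y_i$ is worse than $x_i$.

*Running time with the oracle.* The searches in steps 3 and 4 are binary searches with NP questions. In step 4 the search ranges over pairs of a model and a chain.

The weights are not stored. Since $1/\delta$ is an integer, $\delta^{-K}$ times the weight of $\psi$ is an integer of polynomial length, computable in polynomial time from the earlier rounds. To draw a sentence, draw uniformly a pair $(\psi,a)$ in which $a$ is a nonnegative integer below this number.

For this we use the following result [Jerrum et al. 86], [Bellare et al. 00]. Given a satisfiable circuit and $\eta>0$, a randomized algorithm with a SAT oracle can sample within statistical distance $\eta$ of the uniform distribution on its satisfying inputs, in time polynomial in the circuit size and $1/\eta$. We take $\eta=\gamma/(2T)$, and replace a failed draw by an arbitrary sentence.

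*The number of mistakes.* Fix the sequence of presentations. Let $\mu_i(x,y)$ be the fraction of the total weight, at the start of round $i$, that lies on sentences with $k_\psi(y)<k_\psi(x)$. Call the round *good* if

- $|d_i(x,y)-\mu_i(x,y)|\le\delta/2$ for all $4^n$ pairs $(x,y)$; and
- the conclusion of Lemma 4 holds for $x_i$.

By Hoeffding's inequality, the first condition fails with probability at most $T\eta+2\cdot4^ne^{-T\delta^2/2}\le\gamma$. A round is therefore bad with probability at most $2\gamma$.

Any round multiplies the total weight by at most $1+\delta$. A good refutation round multiplies it by at most $1-\delta/2$.

In a good promotion round, $d_i(x_i,y_i)\le\delta$ and $R_i(y_i)\le R_i(x_i)$. Lemma 4 gives $d_i(y_i,x_i)\le\gamma$, so $\mu_i(y_i,x_i)\le2\gamma$. Such a round multiplies the total weight by at most $1+2\gamma\delta$.

The target is never refuted, because $x_i$ is preferred given $e_i$. Its weight is multiplied by $1+\delta$ in each promotion round in which $h_i$ fails to agree with it on $(e_i,x_i)$. Let $M$ be the number of these rounds, $F$ the number of good refutation rounds, and $B$ the number of bad rounds. Comparing the weight of the target with the total weight gives
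$$(1+\delta)^M\le2^{s+1}\exp\bigl(-\delta F/2+\delta B+2\gamma\delta K\bigr).$$
Since $\ln(1+\delta)\ge\delta/2$,
$$M+F\le2(s+1)/\delta+2B+4\gamma K=2B+6\gamma K .$$
The hypothesis of the round fails to agree in at most $M+F+B$ rounds. As $\mathbb EB\le2\gamma K$, the expected number of these rounds is at most $12\gamma K\le\varepsilon K$.

*The learner.* Choose $i$ uniformly from $1,\dots,K$, and toss all the coins of the procedure. Let $z$ be a fixed-length encoding of the parameters, $i$, the coins and the training set. The committee and the seed of round $i$ are computed from $z$ by a deterministic polynomial-time algorithm with a SAT oracle. Lemma 2 therefore constructs, without the oracle, a network with $Erank=c+h_i$.

The hypothesis $h_i$ does not depend on the $i$-th presentation. So it is as likely to fail on a fresh presentation as on that one. Averaging over $i$ gives error at most $\varepsilon$. □

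Defeasible evidence, given as a penalty formula $e$ of bounded length, can be handled if its description is clamped on additional visible units. One applies the theorem to the explicit ranking $k_\psi(x)+k_e(x)$ on pairs $(e,x)$.

### 5.2. Keeping the ambiguities

Theorem 1 cannot be strengthened to cautious agreement, whatever the running time.

**Example 5.1** Let the evidence always be "true", and let the teacher show a uniformly random preferred model. Compare the empty knowledge base with the one whose only clause excludes a random model $z$. Their training sets of size $K$ are within statistical distance $K/2^n$.

A learner that agrees cautiously with probability $1-\varepsilon$ must keep $z$ with probability at least $1-\varepsilon$ in the first case, and at most $\varepsilon$ in the second. Hence $K\ge(1-2\varepsilon)2^n$.

Caution becomes possible when the assumptions come from a known list, such as the list of all clauses of a fixed length.

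**Theorem 2** *Suppose that the learner is given formulas $\varphi_1,\dots,\varphi_m$, and that the target assigns arbitrary real penalties to them. From $K$ presentations, a deterministic polynomial-time learner constructs a pairwise network with hidden units that agrees cautiously on a fresh presentation with probability at least $1-2m/(K+1)$.*

*Proof:* Let $v(x)\in\{0,1\}^m$ record the formulas violated by $x$, so that the target is $\rho\cdot v(x)$. Put
$$Z=\{v(y)-v(x_i): i\le K,\ y\in e_i\},\qquad U=\operatorname{cone}(Z)\cap-\operatorname{cone}(Z).$$
The set $U$ is a linear subspace. If a combination of elements of $Z$ with positive coefficients lies in $U$, then the negative of each of them lies in $\operatorname{cone}(Z)$, so each of them lies in $U$. In particular $U=\operatorname{cone}(Z\cap U)$.

Let $\pi$ be the orthogonal projection onto $U^\perp$. If $Z\subseteq U$, put $w=0$. Otherwise let $w$ be the point of least norm in the convex hull of $\pi(Z\setminus U)$. By the preceding remark this point is not zero. In both cases $w\cdot z=0$ on $U$, and $w\cdot z\ge\|w\|^2>0$ for every $z\in Z\setminus U$. The hypothesis is $h(x)=w\cdot v(x)$.

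*It fits the training set.* Since $\rho\cdot z\ge0$ on $Z$, the vector $\rho$ is orthogonal to $U$. Hence
$$x_i\in\Gamma_h(e_i)=\{y\in e_i:v(y)-v(x_i)\in U\}\subseteq\Gamma_{\rho\cdot v}(e_i).$$

*It generalizes.* By Steinitz's theorem, a finite set that positively spans $U$ has a subset of at most $2\dim U$ vectors that does so. If $w\ne0$, Carathéodory's theorem in the supporting hyperplane at $w$ expresses $w$ by at most $m-\dim U$ points of $\pi(Z\setminus U)$. All these vectors come from at most $2m$ presentations, and deleting any other presentation changes neither $U$ nor $w$.

Apply this to $K+1$ independent presentations. All but at most $2m$ of them are fitted by the hypothesis learned from the other $K$. The bound follows by symmetry.

*It can be compiled.* By Carathéodory's theorem and linear programming, membership in $Z\cap U$ is an NP property. So a SAT oracle finds a basis of $U$ one vector at a time.

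If $Z\not\subseteq U$, consider the sets of at most $m$ affinely independent points of $\pi(Z\setminus U)$. For each, take the projection of the origin onto its affine hull, provided that it lies in the convex hull. The shortest of these projections is $w$. They are rational vectors of polynomial length, so binary search with the oracle finds $w$. Scale $w$ to an integer vector, and apply Lemma 2 with $G=w\cdot v(x)+\sum_j|w_j|$. □

## 6. Learning without hidden units

The network of Theorem 2 is strongly equivalent to a short penalty logic formula, with a negative $w_j$ read as a penalty on $\neg\varphi_j$. The learner never finds that formula. This section shows that no efficient learner can find it, or any usable substitute for it, unless NP ⊆ P/poly.

**Definition 6.1** An *explicit preference* is a circuit that computes a strict partial order $\prec$ on $\mathcal W$. Its preferred models given $e$ are the $\prec$-minimal models of $e$. Agreement is defined as before.

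Every sentence of an explicit calculus yields an explicit preference. So does a network that has $O(\log n)$ hidden units, or whose hidden units are not connected to one another.

### 6.1. Locked boxes

Encode formulas by padded strings of $\ell$ bits, with variables among $a_1,\dots,a_\ell$. A *key* of a formula is a satisfying assignment in $\{0,1\}^\ell$ in which the variables that do not occur are $0$. A *box* is a formula with exactly one key, and its *content* is the first bit of that key. Let $Q_0$ and $Q_1$ be the sets of boxes with content $0$ and $1$.

**Lemma 5** *Suppose that there is a polynomial $p$ with the following property for all large $\ell$. For every two distributions $D_0$ on $Q_0$ and $D_1$ on $Q_1$, some circuit of size at most $p(\ell)$ has acceptance probabilities on $D_0$ and $D_1$ that differ by at least $1/p(\ell)$. Then NP ⊆ P/poly.*

*Proof:* Consider the game in which one player chooses $(F_0,F_1)\in Q_0\times Q_1$. The other chooses a circuit $C$ of size at most $p(\ell)+1$ and gains $C(F_1)-C(F_0)$. By the minimax theorem, there is a distribution of circuits with
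$$\min_{F\in Q_1}\mathbb E\,C(F)-\max_{F\in Q_0}\mathbb E\,C(F)\ge1/p(\ell).$$
By Hoeffding's inequality, some average of $O(\ell\,p(\ell)^2)$ of these circuits is within $1/(3p(\ell))$ of $\mathbb E\,C(F)$ for all $F$. Comparing this average with a threshold gives a polynomial-size circuit that reads the content of every box. By renaming variables, we obtain one that finds the whole key.

[Valiant, Vazirani 86] give a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable, and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. Apply this map, compute the supposed key, and check it. Repeating the test and fixing the coins gives polynomial-size circuits for SAT. □

### 6.2. The impossibility result

The construction gives the network a choice between two locked envelopes, and the target prefers either the smaller value or the larger. A presentation opens only the winning envelope. Its value has the same distribution in both cases, so a learner that discovers the direction of the preference has discovered something about unopened envelopes.

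**Theorem 3** *There is an absolute constant $c_0$ for which the following holds. Suppose that a family of polynomial-size randomized circuits maps polynomially many presentations to an explicit preference. Suppose that, for some constant $c>0$ and all large $n$, this preference agrees on a fresh presentation with probability at least $n^{-c}$ whenever*

- *the target is a pairwise network with $n$ visible units, no hidden units, and integer connections and thresholds of magnitude at most $c_0$; and*
- *the distribution is supported on presentations whose evidence is a conjunction of literals with exactly one preferred model.*

*Then NP ⊆ P/poly.*

*Conversely, if NP ⊆ P/poly, then every explicit calculus can be learned with error $\varepsilon$ by randomized circuits of size polynomial in $n$, $s$ and $1/\varepsilon$ that output explicit preferences.*

*Proof:* If NP ⊆ P/poly, polynomial-size circuits compute $Erank_E(x)$ from $E$ and $x$. So the converse follows from Theorem 1.

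For the main statement, fix a large $\ell$ and distributions $D_0,D_1$. We construct the circuit required by Lemma 5.

*The targets.* An *envelope* is an ordered pair of boxes. Their contents are the binary digits of its *value*, which lies in $\{0,1,2,3\}$. A *block* has the following units, all of them visible:

- two envelopes, numbered $0$ and $1$, which the evidence clamps;
- a selector bit $\sigma$ and two strings $a,a'\in\{0,1\}^\ell$;
- the gates of a polynomial-size NAND circuit of bounded fan-out, whose output $o$ says whether $a$ and $a'$ are keys for the two boxes of envelope $\sigma$.

For a sign $\rho=\pm1$, the energy of the block is
$$4\Bigl(\sum_gP_g+1-o\Bigr)+\rho\,(2a_1+a'_1).$$
Because the fan-out is bounded, so are the connections and thresholds. This defines $c_0$.

Once the envelopes are clamped, exactly two states make the first term zero, one for each value of $\sigma$. Call them *open*. The second term varies by at most $3$, so every other state has higher energy than both. The energy of an open state is $\rho$ times the value of the selected envelope.

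Let $n$ be $\ell$ times the size of a block, and let $b=\lceil\log_{4/3}(2n^c)\rceil$. For large $\ell$ we have $b\le\ell$. For $\rho\in\{\pm1\}^b$, the target $E_\rho$ is the sum of $b$ disjoint blocks with signs $\rho_1,\dots,\rho_b$. The remaining units are clamped to $0$. Given the evidence, there are $2^b=n^{O(1)}$ *open models*, in which every block is open.

*The distributions.* Independently in each block $j$, choose $\sigma\in\{0,1\}$ and $v\in\{1,2\}$ uniformly. Give envelope $\sigma$ the value $v$, and give the other envelope the value $v+\rho_j$. Draw each box independently from $D_0$ or $D_1$, according to the digit it must contain. Present the open model that selects $\sigma$ in each block. Since $\rho_j(v+\rho_j)>\rho_jv$, it is the unique preferred model.

A *blank* presentation is drawn in the same way, except that every unselected envelope has value $0$. It need not be a true presentation of $E_\rho$, and its distribution does not depend on $\rho$.

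*The experiment.* Choose $\rho$ uniformly. Run the learner on its $K$ training presentations, and draw a true test presentation of $E_\rho$. Among the open models of the test evidence, call $x$ the *champion* if the output circuit asserts $x\prec y$ and denies $y\prec x$ for every other open model $y$. Whatever the output is, there is at most one champion. The experiment *succeeds* if the test model is the champion.

With true training presentations, it succeeds with probability at least $n^{-c}$. This is because the only minimal element of a finite partial order precedes all the others.

With blank training presentations, the hypothesis is independent of $\rho$ and of the test. The champion is determined by the hypothesis and the test evidence. In each block of the test, the two values are $\{1,2\}$ with probability $1/2$. This arises equally often from $(\rho_j,v)=(1,1)$ and from $(\rho_j,v)=(-1,2)$, so in such a block the selector is uniform given the evidence. The blocks are independent, and the probability of success is therefore at most
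$$\bigl(\tfrac12+\tfrac12\cdot\tfrac12\bigr)^b\le n^{-c}/2 .$$

*The distinguishing circuit.* Pass from true to blank training data by replacing the $2bK$ unselected boxes, one at a time, with samples from $D_0$. After each replacement, recompute the gate values of the presented model. Some replacement changes the probability of success by at least $1/(4bKn^c)$.

Fix all the other random choices so that this gap is preserved. These include $\rho$, the selectors, the values, the other boxes, the test, and the learner's coins. The digit at the remaining position must be $1$, since otherwise there would be no gap. So the box $F$ at that position is drawn from $D_1$ before the replacement and from $D_0$ after it.

The outcome is now a function of $F$, and a circuit of polynomial size computes it. The keys of the selected training boxes and the $2^b$ open test models are constants of the circuit. The circuit computes the gate values of the one training model that contains $F$. This needs no key for $F$, because that model selects the other envelope. It then runs the learner and checks whether the test model is the champion.

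The bounds on the size of this circuit and on the gap do not depend on $D_0$ and $D_1$. Lemma 5 applies. □

## 7. Related work and discussion

### 7.1. Connectionist and statistical approaches

Boltzmann learning [Ackley et al. 85] and the structured perceptron [Collins 02] run inference during training. [Sontag et al. 10] show that fitting the weights of a given structured model is NP-hard in the worst case, and they avoid inference under assumptions on the distribution. Theorem 3 shows that, unless NP ⊆ P/poly, such assumptions cannot be traded for a larger model whose energy is still easy to evaluate.

[Kumar et al. 22] study the learning of weighted MAX-SAT from examples in context, which is the setting closest to ours. They prove statistical learnability, and their algorithms rely on combinatorial search.

Two ingredients of section 5 come from learning theory. The least-norm rule, with its compression argument, is due to [Daniely, Shalev-Shwartz 14] when the correct answer is unique. Theorem 2 adds the subspace $U$ to deal with ties. The idea of raising the weight of hypotheses according to which the learner has erred comes from [Joshi et al. 25]. Their predictor chooses an answer separately for each question, and their guarantee is statistical. Here all the answers must minimize one energy function, built in polynomial time.

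### 7.2. Symbolic systems and complexity

Learning to reason [Khardon, Roth 97] and implicit learning [Juba 12] also gain by never producing an explicit knowledge base. Theorems 1 and 3 show that for preferential reasoning an implicit form is sufficient and, unless NP ⊆ P/poly, necessary.

Sampling surviving hypotheses with an NP oracle and refuting their majority is the method of [Bshouty et al. 96]. For rankings it yields only votes on pairs, which may be cyclic. Lemma 4 turns those votes into an energy function. Its random radii and random tickets follow [Calinescu et al. 05], and its shrinking step resembles the pivot argument of [Fineman 18]. What is needed beyond these is the treatment of ties, and a construction that is one lexicographic minimum over a witness of polynomial length.

Hardness of learning for all efficiently evaluable hypotheses is usually derived from cryptographic or average-case assumptions, as in [Kearns, Valiant 94]. For ordinary classification there are obstacles to deriving it from worst-case hardness [Applebaum et al. 08]. Theorem 3 obtains it from a worst-case assumption by using the fact that a presentation hides the losing models. Its proof uses the hybrid argument [Goldwasser, Micali 84] and a minimax argument as in [Impagliazzo 95]. The consecutive values recall a card paradox in [Littlewood 53].

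### 7.3. Limits of the results

The learned networks have polynomial size, but they are large, and their weights have polynomially many bits. The guarantees concern global minima only. Theorem 1 does not cover noisy presentations, or targets whose own hidden units make their rank hard to compute. The hard distributions of Theorem 3 are not claimed to be efficiently samplable.

## 8. Conclusions

Nonmonotonic propositional knowledge can be learned in polynomial time from noise-free preferred models, under any distribution and without knowing its formulas in advance. The result is a single pairwise symmetric network whose global minima, under most new strict evidence, are preferred models of the target. When the candidate assumptions are known, the network also keeps the teacher's model among its minima.

Hidden units have a role here that they do not have for strict $k$-CNF knowledge. There, they only lower the order of the connections. Here, they carry the search for the rivals that the training examples leave out. Unless NP ⊆ P/poly, no hypothesis that compares models in polynomial time can take their place, even when the target has no hidden units at all.
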